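# The Optimal PAC Bound for One-Round Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ machines each draw $n$ noise-free i.i.d. examples from the same source and send a single short message to a center. For an intersection-closed class of VC-dimension $d$, the closure algorithm lets the center match the optimal error for the pooled sample, which is of order $d/(mn)$. We determine what is possible for general classes. For $d\ge2$, $n\ge 8d$ and $20^{-m}\le\delta\le1/20$, the optimal error at confidence $1-\delta$, in the worst case over classes, is

$$\Theta\left(\frac dn\left(\frac{\log(1/\delta)}{m}\right)^{1/d}\right)$$

with universal constants. The upper bound uses messages of two concepts and $O(d\log n+\log m)$ examples. The lower bound holds for arbitrary messages of $b$ bits whenever $mb\le n$, on a domain whose points have logarithmic bit length.

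Thus $m$ machines always reduce the single-machine bound $d/n$ by a factor of order $m^{1/d}$, and in general by no more. We also show that two rounds of public messages of the same order of length give expected error $O(d/(mn))$ for every class.

*Keywords:* PAC-learning, sample complexity, distributed learning, closure algorithm, disagreement region

## 1. Introduction

In Valiant's realizable framework [1], the best error that can be guaranteed from $M$ examples is of order $(d+\log(1/\delta))/M$, where $d$ is the VC-dimension. The lower bound is due to Ehrenfeucht, Haussler, Kearns and Valiant [2]. Darnstädt [3] proved that the closure algorithm attains it on intersection-closed classes, and Hanneke [4] later found a learner that attains it on all classes.

The closure algorithm has a further advantage: it does not need its sample to be in one place. If $m$ machines hold $n$ examples each, then every machine can summarize its share by $d$ examples, and the summaries determine the hypothesis for the whole sample [5, 6]. By [3], one round of communication therefore gives error

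$$O\left(\frac{d}{mn}\right)$$

at constant confidence, and this cannot be improved. For a general class, one can let a single machine learn alone, or let every machine forward $k$ of its examples. These methods give

$$O\left(\min\left\{\frac dn,\ \frac d{mk}\right\}\right).$$

We know of no better general bound in the literature. When the local samples are large, the two bounds differ by a factor of $m$, so they leave open whether the additional machines help at all.

We show that, for short messages, the worst-case answer is

$$\Theta\left(\frac{d}{n\,m^{1/d}}\right).$$

Theorem 11 gives the precise conditions and the dependence on $\delta$. Every VC class thus gains polynomially from additional machines. However, for some classes $2^d$ machines are only a constant factor better than one. When the local samples are sufficiently large, a lower bound of the same form holds for halfspaces in $\mathbb R^{3d}$ (Corollary 12). The loss in expected error disappears if the machines may read each other's messages and speak once more (Theorem 13).

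In our protocol, a machine fits a concept to one part of its data, tests it on the rest, and sends the concept with its mistakes. Where the local concepts disagree, the reported mistakes form a large sample, from which the center can learn directly. The difficulty is the region where almost all local concepts are wrong together. Our main observation is that on this region every class behaves nearly like an intersection-closed one: outside a set of small mass, the reported mistakes force the correct label.

Balcan, Blum, Fine and Mansour [6] and Daumé, Phillips, Saha and Venkatasubramanian [7] initiated the study of communication in distributed PAC-learning; see also [8]. Their boosting-based protocols and those that followed use many rounds. The one-way lower bound in [7] relies on an adversarial partition of the data. For i.i.d. data, one-round protocols have been studied in smooth convex optimization [9]. In that setting Sharifnassab, Salehkaleybar and Golestani [10] obtained a rate containing $m^{-1/d}$, with $d$ the number of parameters. Their method estimates gradients on a grid in parameter space, which has no counterpart for an abstract concept class.

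Our proofs borrow several ideas. Training a separate hypothesis where earlier ones disagree goes back to Schapire [11]. Lemma 3 adapts the majority-of-three analysis of Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [12]. Lemma 5 follows the inference argument of Kane, Lovett, Moran and Zhang [13]. The lower bound hides a relevant point among many irrelevant ones, in the manner of Shamir [14].

## 2. Preliminaries

### 2.1. Notation and basic definitions

Let $\mathcal C\subseteq 2^X$ be a concept class of VC-dimension at most $d$, where $d\ge1$. We identify sets with their indicator functions. The target is $t\in\mathcal C$ and the distribution on $X$ is $D$. A hypothesis $h$ is *right* at $x$ if $h(x)=t(x)$ and *errs* there otherwise. Its *error* is the mass of the points where it errs. We write $D_F$ for $D$ conditioned on $F$, and $[s]$ for $\{1,\dots,s\}$. All implied constants are universal. We make the usual measurability assumptions, which are automatic on finite domains.

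Samples are always labeled by $t$. The *version space* $V(S)$ consists of the concepts that are right on all of $S$. Its *disagreement region* $DIS(V(S))$ consists of the points on which two of these concepts differ. At any other point the label is *forced* by $S$, and a forced label is always correct. We fix an arbitrary consistent learner $L$, that is, a map with $L(S)\in V(S)$.

**Definition 1.** In a *one-round protocol*, each of $m$ machines receives $n$ examples, all $mn$ being independent draws from $D$. Each machine sends one message, computed from its own examples, to a center. The center has no examples of its own and outputs a hypothesis $X\to\{0,1\}$. Shared and private randomness are allowed. A message has *$b$ bits* if it takes at most $2^b$ values.

The messages in our upper bounds consist of concepts and labeled examples. On a finite domain, an example takes $O(\log|X|)$ bits and, by Sauer's lemma, a concept takes $O(d\log|X|)$ bits.

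### 2.2. Partial samples

The examples that reach the center are not identically distributed. To describe them, we call a sequence $Z=(Z_1,\dots,Z_M)$ of independent random elements of $X\cup\{\bot\}$ a *partial sample*. No concept errs on the blank $\bot$. We say that $Z$ has *rate at least $\lambda$ on $R\subseteq X$* if

$$\sum_i\Pr(Z_i\in A)\ge\lambda D(A)\qquad\text{for all }A\subseteq R.$$

The classical double sampling argument [15] applies to partial samples.

**Lemma 2.** *Let $Z'$ be an independent copy of a partial sample $Z$. Let $K$ be the total number of non-blank entries in $Z$ and $Z'$. Let $U$ be the largest number of entries of $Z'$ on which a concept from $V(Z)$ errs. Then*

$$\Pr(U\ge u\mid K)\le\big(e(1+K/d)\big)^d\,2^{-u}.$$

*Proof.* Condition on the unordered pairs $\{Z_i,Z_i'\}$. Their orders are independent and uniform. By Sauer's lemma, $\mathcal C$ has at most $(e(1+K/d))^d$ traces on their entries. A fixed trace has at least $u$ mistakes, all of them in $Z'$, with probability at most $2^{-u}$. □

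**Lemma 3** (after [12]). *Let $Z$ have rate at least $\lambda$ on $R$, and let $h$ be any random concept that always lies in $V(Z)$. Put $p(x):=\Pr(h(x)\ne t(x))$. Then*

$$\int_Rp^2\,dD=O(d/\lambda).$$

*Proof.* For $0<\tau<1$, let $G_\tau:=\{x\in R\mid p(x)>\tau\}$ and $y:=\lambda D(G_\tau)/d$. Replace entries of $Z$ by blanks independently, with a probability that depends on their location, so that $\sum_i\Pr(Z_i\in A)=\lambda D(A\cap G_\tau)$ for all $A$. The concept $h$ remains consistent.

Apply Lemma 2 to this partial sample, with $Z'$ independent of $h$. The expected number of mistakes of $h$ on $Z'$ is at least $\tau yd$, and $\mathbb E K=2yd$. Summing the tail bound and using Jensen's inequality gives

$$\tau yd\le\mathbb E U\le d\log_2\big(e(1+2y)\big)+2 .$$

Hence $\tau y=O(1+y^{1/3})$, so $y=O(\tau^{-3/2})$. The lemma follows from $\int_Rp^2\,dD=\int_0^12\tau D(G_\tau)\,d\tau$. □

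## 3. Disagreement regions

The following configurations are the obstacle to forcing labels.

**Definition 4** (cf. Hanneke and Yang [16]). A tuple $(x_0,\dots,x_d)$ is a *star* if, for every $i$, some concept errs at $x_i$ and is right at all other entries. For a set $F$ of positive mass, $\operatorname{star}(F)$ is the probability that $d+1$ independent draws from $D_F$ form a star.

In a tuple that is not a star, some label is forced by the other $d$. For an intersection-closed class, every $F\subseteq t$ has $\operatorname{star}(F)=0$, because intersecting the witnesses of a star would shatter it. The next lemma shows that a much weaker condition already makes the disagreement region shrink quickly.

**Lemma 5.** *Let $W\subseteq X$ and $q_0>0$. Suppose that $\operatorname{star}(F)\le1/2$ for every $F\subseteq W$ with $D(F)\ge q_0$. Let $Z_1,\dots,Z_M$ be i.i.d. elements of $W\cup\{\bot\}$ with $\Pr(Z_i\in A)=D(A)/2$ for $A\subseteq W$. Then*

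$$\mathbb E\,D\big(W\cap DIS(V(Z))\big)\le2q_0+O(d^2/M).$$

*Proof.* Reveal the entries in order, and let $F$ be the part of $W$ whose labels are not yet forced. This set can only shrink. Put $\gamma:=1/(8(d+1))$.

Suppose that at some fixed time $\mathbb E D(F)\le v$, where $2q_0\le v\le1$. Reveal $\lceil32d/v\rceil$ further entries. If $D(F)\ge v/2$, the number of these that fall in $F$ is binomial with mean at least $8d$. By Chebyshev's inequality it is at least $d$ with probability at least $1/2$. On this event, the first $d$ such entries are independent draws from $D_F$. Since $\operatorname{star}(F)\le1/2$, symmetry shows that they force the label of one more draw from $D_F$ with probability at least $1/(2(d+1))$.

The conditional expected decrease of $D(F)$ is therefore at least $2\gamma D(F)$ when $D(F)\ge v/2$. In all cases it is at least $2\gamma(D(F)-v/2)$. The new expectation is thus at most

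$$(1-2\gamma)v+\gamma v=(1-\gamma)v.$$

Put $v_i:=(1-\gamma)^i$. Passing from the bound $v_0=1$ to the bound $v_i$ uses at most $\sum_{i'<i}33d/v_{i'}\le33d/(\gamma v_i)$ entries. We can continue until the first $i$ for which $v_i<2q_0$ or $33d/(\gamma v_{i+1})>M$. For this $i$ we have $v_i\le2q_0+66d/(\gamma M)$. □

The key lemma treats the opposite case. If a set contains many stars, then just $d-1$ examples from it give any consistent learner a chance of being right on a fresh point of the set. The exponent in our main result comes from this count.

**Lemma 6.** *Let $n_0\ge d$, let $S\sim D^{n_0}$, and let $r(x)$ be the probability that $L(S)$ is right at $x$. If $\operatorname{star}(F)\ge1/2$, then*

$$\int r\,dD_F\ \ge\ \frac1{16}\left(\frac{\min\{1,\ n_0D(F)/d\}}{12}\right)^{d-1}.$$

*Proof.* The $d+1$ entries of a star are distinct and are not shattered. So there is a set $A\subseteq\{0,\dots,d\}$ such that no concept is right at exactly the entries indexed by $A$. The target is right at all entries, and the witnesses of the star realize every pattern with one mistake. Hence $|A|\le d-1$.

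By the pigeonhole principle, one fixed $A$ with $|A|\le d-1$ has this property with probability at least $2^{-(d+2)}$ over $(x_0,\dots,x_d)\sim D_F^{d+1}$.

Now draw $S$ conditioned on the event $B$ that at least $d-1$ of its entries lie in $F$. Its first $|A|$ entries in $F$ are independent draws from $D_F$. Use them as $(x_i)_{i\in A}$, and draw the other $x_i$ independently from $D_F$. The concept $L(S)$ is right at every entry indexed by $A$. With probability at least $2^{-(d+2)}$, it must therefore be right at another entry as well. The other entries are independent of $S$, so for an independent $x\sim D_F$,

$$\Pr\big(L(S)\text{ is right at }x\mid B\big)\ge\frac{2^{-(d+2)}}{d+1}\ge\frac{4^{-(d-1)}}{16}.$$

Finally, $S$ contains $d-1$ disjoint blocks of length $\lfloor n_0/d\rfloor\ge n_0/(2d)$. Without the conditioning, each block independently meets $F$ with probability at least

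$$1-e^{-n_0D(F)/(2d)}\ge\tfrac13\min\{1,n_0D(F)/d\}.$$

Thus $\Pr(B)$ is at least the $(d-1)$-th power of the right-hand side. Multiplying the two bounds proves the lemma. □

The following classes will show that the exponent cannot be improved.

**Example 7.** Let $j,k\ge1$, $s\ge j$ and $X=[s]\times[q]$. Let $\mathcal F$ be a nonempty family of functions $[s]\to[q]$, any two of which agree on fewer than $j$ arguments. The class $\mathcal C(\mathcal F,k)$ consists of the *punctured graphs*

$$\big\{(x,f(x))\ \big|\ x\in[s]\setminus\{z_1,\dots,z_k\}\big\},\qquad f\in\mathcal F,\quad z_1,\dots,z_k\in[s].$$

Its VC-dimension is at most $j+k$. Indeed, a shattered set of $j+k+1$ points would lie on the graph of some $f$. A concept containing exactly $j$ of them would come from the same $f$ and omit $k+1$ points of its graph, which is impossible.

Put $\kappa:=q^j/|\mathcal F|$. At most $q^{j-i}$ functions in $\mathcal F$ take prescribed values at $i\le j$ distinct arguments. So a uniformly random $f\in\mathcal F$ satisfies

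$$\Pr\big(f(x_1)=y_1,\dots,f(x_i)=y_i\big)\le\kappa q^{-i}.\tag{1}$$

For polynomials of degree less than $j$ over a field with $s=q$ elements, $\kappa=1$.

## 4. PAC bounds

### 4.1. The upper bound

Let $m\ge2$ and $n\ge4d$, and put

$$n_0:=\lfloor n/4\rfloor,\qquad\Lambda:=m^{1/d},\qquad a:=\lceil\Lambda/256\rceil .$$

Machine $i$ forms one training block and three test blocks, each of size $n_0$. It applies $L$ to the training block and obtains a concept $h_i$. It sends $h_i$ and, for each test block, the examples on which $h_i$ errs.

For $j=1,2,3$, the center applies $L$ to all mistakes reported from the $j$-th test blocks and obtains a concept $g_j$. It labels a point $x$ by the first of these rules that applies:

1. If the reported mistakes force a label at $x$, output that label.
2. If fewer than $a$ of the values $h_i(x)$ differ from some label, output that label.
3. Output the majority of $g_1(x),g_2(x),g_3(x)$.

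The label in rule 2 is unique because $a-1<m/256$.

**Theorem 8.** *This protocol has expected error $O\big(d/(n\,m^{1/d})\big)$ for every $t\in\mathcal C$ and every $D$. The bound still holds when each machine's list of mistakes is cut off at a suitable length $O(d\log n+\log m)$.*

*Proof.* Rule 1 never errs. Let $r(x)$ be the probability that $h_1$ is right at $x$, and put $p:=1-r$. Lemma 3 gives

$$\int p^2\,dD=O(d/n_0).\tag{2}$$

*Errors of rule 3.* Condition on $h_1,\dots,h_m$. Let $R$ be the set of points at which each label receives at least $a$ votes. At least $a$ machines err at every point of $R$. The $j$-th test blocks, with unreported entries replaced by blanks, therefore form a partial sample of rate at least $an_0$ on $R$.

The concepts $g_1,g_2,g_3$ are conditionally i.i.d., and their majority errs only if two of them do. By Lemma 3, rule 3 contributes expected error $O(d/(an_0))=O(d/(n\Lambda))$.

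*Errors of rule 2.* If $\Lambda\le256$, then $a=1$. Rule 2 then errs at $x$ with probability at most $p(x)^m\le p(x)^2$, and (2) gives the required bound. Assume from now on that $\Lambda>256$, so that $a\le\Lambda/128$. Put

$$\theta:=\frac{\Lambda}{32m}=\frac{\Lambda^{1-d}}{32}.$$

Rule 2 can err at $x$ only if fewer than $a$ local concepts are right there.

First suppose that $r(x)>\theta$. Then $(m-2)r(x)\ge\Lambda/64\ge2a$. Also $\binom mi\le2\binom{m-2}i$ for $i<a$, since $i<m/256$ and $m>256$. Chebyshev's inequality yields

$$\Pr\big(\operatorname{Bin}(m,r(x))<a\big)\le2p(x)^2\Pr\big(\operatorname{Bin}(m-2,r(x))<a\big)\le\frac{512\,p(x)^2}{\Lambda}.$$

By (2), these points contribute $O(d/(n\Lambda))$.

For the remaining points, condition on $h_1,\dots,h_m$ again and let

$$W:=\{x\mid r(x)\le\theta\text{ and fewer than }a\text{ of the }h_i\text{ are right at }x\}.$$

We show that rule 1 handles nearly all of $W$. Put $q_0:=12d/(n_0\Lambda)$. If some $F\subseteq W$ had $D(F)\ge q_0$ and $\operatorname{star}(F)\ge1/2$, then Lemma 6 would give

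$$\theta\ge\int r\,dD_F\ge\Lambda^{1-d}/16=2\theta,$$

which is impossible. Thus $W$ satisfies the assumption of Lemma 5.

To obtain the sample required by that lemma, visit the $mn_0$ positions of the first test blocks in uniformly random order, and stop after $M:=\lfloor mn_0/2\rfloor$ steps. Given the past, the next position is uniform among at least $mn_0/2$ unvisited ones. Its point $x$ has law $D$ and is independent of the position.

If $x\in W$, at most $(a-1)n_0\le mn_0/256$ positions belong to machines that are right at $x$. So the conditional probability $\rho(x)$ that the point is reported is at least $1/2$. Keep a reported point of $W$ with probability $1/(2\rho(x))$, and record a blank in every other case. The resulting $M$ entries are i.i.d. with the law required in Lemma 5, and the center knows all their non-blank points. Hence the part of $W$ not handled by rule 1 has expected mass at most

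$$2q_0+O\left(\frac{d^2}{mn_0}\right)=O\left(\frac d{n\Lambda}\right),$$

where we used $m=\Lambda^d$ and $d\le\Lambda^{d-1}$.

*Message length.* By Lemma 2, a given test block contains at least

$$u:=\big\lceil d\log_2(e(1+2n_0/d))+\log_2(3nm^2)\big\rceil$$

mistakes with probability at most $1/(3nm^2)$. Cutting off each of the $3m$ lists at length $u$ therefore changes the expected error by at most $1/(nm)$. □

### 4.2. The lower bound

We first show that a short message says little about whether a typical item was absent from a sample. Write $\chi^2(Q\|P):=\sum_vP(v)\,(Q(v)/P(v)-1)^2$. Recall that $KL(Q\|P)\le\chi^2(Q\|P)$.

**Lemma 9.** *Let $J$ consist of a fixed number, at most $N/8$, of independent uniform draws from $[N]$. Let $P$ be the law of a $b$-bit function of $J$, and let $P_u$ be its law given that $u$ does not occur in $J$. Then*

$$\sum_{u=1}^N\chi^2(P_u\|P)\le b.$$

*Proof.* Let $\xi_u$ indicate that $u$ does not occur, and put $\pi:=\mathbb E\xi_u\ge7/8$. Fix a value $v$ of the function with $P(v)>0$, and let $\Delta_u:=\mathbb E[\xi_u\mid v]-\pi$. Let $I$ be either the set of indices with $\Delta_u>0$ or the set with $\Delta_u<0$. Put

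$$Y:=\sum_{u\in I}\Delta_u(\xi_u-\pi),\qquad T:=\sum_{u\in I}\Delta_u^2.$$

The numbers of occurrences of the elements of $[N]$ are negatively associated [17]. In particular, if we apply nonnegative functions to the individual counts, all nondecreasing or all nonincreasing, then the expectation of the product is at most the product of the expectations. Together with Hoeffding's lemma, this gives $\mathbb Ee^{4Y}\le e^{2T}$.

On the other hand $\mathbb E[Y\mid v]=T$, so Jensen's inequality gives $\mathbb Ee^{4Y}\ge P(v)e^{4T}$. Thus $T\le\frac12\ln(1/P(v))$. Adding the two choices of $I$ yields $\sum_u\Delta_u^2\le\ln(1/P(v))$.

By Bayes' rule, $P_u(v)/P(v)-1=\Delta_u/\pi$. Averaging over $v$ bounds the sum in the lemma by $b\ln2/\pi^2\le b$. □

In the hard instances, the center can easily find the graph, but it must also find the punctures. A machine that draws a puncture cannot distinguish it from its other negative examples unless it has drawn $j$ further points of the graph.

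**Theorem 10.** *Let $d\ge2$, $n\ge8d$, $b\ge1$ and $1\le\ell\le m$. Put*

$$\Lambda:=(m/\ell)^{1/d},\qquad k:=\lceil d/(2\Lambda)\rceil,\qquad j:=d-k.$$

*Let $\mathcal F,s,q,\kappa$ be as in Example 7, and put*

$$N:=\big\lceil\max\{44nk\Lambda/d,\ 512\kappa mb\}\big\rceil.$$

*Assume $s\ge32md^2$ and $q\ge32N$. Then every one-round protocol for $\mathcal C(\mathcal F,k)$ with $b$-bit messages has, for some target and distribution, error at least $k/(10N)$ with probability greater than $20^{-\ell}$.*

*Proof.* We bound the failure probability averaged over a random instance, so we may assume that the protocol is deterministic. Note that $j\ge1$ and $N\ge22n$.

*The instance.* Independently and uniformly choose $f\in\mathcal F$, arguments $z_1,\dots,z_k\in[s]$, and $N-1$ *decoys* in $X$. The target is the graph of $f$ without the *punctures* $(z_u,f(z_u))$.

Put $p:=1/(N+2k-1)$, so that $1/(2N)\le p\le1/N$. A draw from $D$ selects each of the $k$ punctures and each of the $N-1$ decoys with probability $p$. With the remaining probability $kp$ it is a *graph draw* $(x,f(x))$, with $x$ uniform in $[s]$. We distinguish these choices by their indices even if their points coincide. The choices and the arguments of the graph draws are then independent of the instance.

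For the output $h$, let $\alpha$ be the fraction of the full graph that $h$ labels $0$. Put

$$\sigma_u:=\alpha+h(z_u,f(z_u))\in[0,2],\qquad\bar\sigma:=\frac1k\sum_{u=1}^k\sigma_u.$$

Counting mistakes on punctures and on graph draws shows that the error of $h$ is at least $kp(\bar\sigma-k/s)$. If $\bar\sigma>1/4$, this is at least $kp/5\ge k/(10N)$.

*Excluding well-informed machines.* The *items* of a machine are its graph draws and the punctures that it has selected, each puncture counted once. Let $\mathcal E$ be the event that every machine has at most $j$ items.

Since $k-1<d/(2\Lambda)$, we have $j+1\ge d/2$ and

$$\Lambda^{k-1}\le e^{d\ln\Lambda/(2\Lambda)}\le e^{d/(2e)}\le2^{j+1}.$$

Hence a given machine has more than $j$ items with probability at most

$$\binom n{j+1}(2kp)^{j+1}\le\left(\frac{4enk}{dN}\right)^{j+1}\le(4\Lambda)^{-(j+1)}\le2^{-(j+1)}\Lambda^{-d}\le\frac{\ell}{4m}.$$

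It follows that $\Pr(\mathcal E)\ge e^{-\ell/2}$. From now on we condition on $\mathcal E$. This does not change the law of the instance, and the machines remain independent given the instance.

Consider the *idealized experiment* in which all graph draws are labeled $1$, and all selected punctures and decoys are labeled $0$. It differs from the true experiment only if a decoy lies on the graph or a graph draw hits a puncture. This has probability at most

$$N/q+mjk/s\le1/16.\tag{3}$$

We claim that $\mathbb E\sigma_u\ge7/8$ in the idealized experiment, for every $u$.

*Removing one puncture.* Fix $u$. Condition on the other arguments $z_{u'}$, on the positions at which each other puncture is selected, and on the positions and arguments of all graph draws. The function $f$, the argument $z_u$ and the decoys remain independent and uniform.

Call puncture $u$ and the decoys the $N$ *candidates*. If a machine has fewer than $j$ items other than puncture $u$, its remaining draws are independent and uniform among the candidates. If it has exactly $j$ other items, they are independent and uniform among the decoys.

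Define the *null experiment* by letting every machine take its remaining draws from the decoys only. Given $f$, its output is independent of $z_u$. Therefore $\sigma_u$ has expectation $\mathbb E[\alpha+(1-\alpha)]=1$ in the null experiment.

Call $z_u$ *fresh* if it differs from the arguments of all other items of all machines. It fails to be fresh with probability at most $mj/s\le1/32$. Given the instance, let $P_i$ and $Q_i$ be the laws of the message of machine $i$ in the idealized and null experiments. We show that

$$\mathbb E\big[\mathbf 1_{\text{fresh}}\ \chi^2(Q_i\|P_i)\big]\le\kappa b/N.\tag{4}$$

If the machine has $j$ other items, then $P_i=Q_i$. Otherwise its other items have at most $j-1$ distinct arguments. The divergence in (4) is a nonnegative function of the values of $f$ at these arguments and of the $N$ candidate points. By (1), the joint law of these values and points, restricted to the event that $z_u$ is fresh, is at most $\kappa$ times the uniform law.

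Under the uniform law the candidates are exchangeable, and the machine sees only their points, not their indices. The expected divergence is therefore the same whichever candidate is removed. By Lemma 9, the sum of these $N$ divergences is always at most $b$. This proves (4).

Given the instance, the messages are independent in both experiments, so their KL-divergences add. By (4) and the inequalities of Pinsker and Jensen, the total variation distance $TV$ between the laws of the two message vectors satisfies

$$\mathbb E[\mathbf 1_{\text{fresh}}\,TV]\le\sqrt{\frac{m\kappa b}{2N}}\le\frac1{32}.$$

As $\sigma_u\in[0,2]$, its expectation in the idealized experiment is at least $1-2(\frac1{32}+\frac1{32})=\frac78$. This proves the claim.

*Conclusion.* Since $\bar\sigma\le2$, the claim gives $\Pr(\bar\sigma>1/4)\ge5/14$ in the idealized experiment. By (3), this probability exceeds $1/4$ in the true experiment conditioned on $\mathcal E$. The unconditional probability is at least $e^{-\ell/2}/4>20^{-\ell}$. □

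### 4.3. The main result

**Theorem 11.** *Let $d\ge2$, $m\ge1$, $n\ge8d$ and $20^{-m}\le\delta\le1/20$. Put*

$$\varepsilon^*:=\frac dn\left(\frac{\log(1/\delta)}m\right)^{1/d}.$$

*(a) Every class of VC-dimension at most $d$ has a one-round protocol whose error, for every target and distribution, is $O(\varepsilon^*)$ with probability at least $1-\delta$. Each message consists of at most two concepts and $O(d\log n+\log m)$ examples.*

*(b) For every $b\ge1$ there is a class of VC-dimension at most $d$, on a domain of size polynomial in $n,m,b$, with the following property. Every one-round protocol with $b$-bit messages has, for some target and distribution, error $\Omega(\min\{\varepsilon^*,1/(mb)\})$ with probability greater than $\delta$. If $mb\le n$, this error is $\Omega(\varepsilon^*)$.*

*Proof.* Put $\ell:=\log_{20}(1/\delta)\in[1,m]$.

(a) Let each machine act as two machines with $\lfloor n/2\rfloor$ examples. Form $G:=\lceil\ell\rceil$ disjoint groups, each consisting of $2\lfloor m/G\rfloor\ge\max\{2,m/(2\ell)\}$ of these. Run the protocol of Theorem 8 in each group, and output the majority of the $G$ hypotheses, breaking ties arbitrarily.

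The hypotheses are independent, and each has expected error at most some $\varepsilon=O(\varepsilon^*)$. Call one *bad* if its error exceeds $40^4\varepsilon$. By Markov's inequality and a union bound, at least $G/4$ are bad with probability at most $2^G40^{-G}\le\delta$. Otherwise, the majority errs only where at least $G/4$ of the good hypotheses err. This set has mass at most $4\cdot40^4\varepsilon$.

(b) Apply Theorem 10 with $\kappa=1$. Take $s=q$ to be the least prime that is at least $32\max\{N,md^2\}$, and let $\mathcal F$ consist of the polynomials of degree less than $j$ over $\mathbb F_q$. The resulting error bound is

$$\frac k{10N}=\Omega\left(\min\left\{\frac d{n\Lambda},\ \frac k{mb}\right\}\right).$$

Now $d/(n\Lambda)=\Theta(\varepsilon^*)$ and $k\ge\max\{1,d/(2\Lambda)\}$, which gives both assertions. □

When $mb\le\max\{n,1/\varepsilon^*\}$, the lower bound is $\Omega(\varepsilon^*)$ and the hard domain has size polynomial in $nm$. On that domain the messages in (a) take $O((d\log n+\log m)\log(nm))$ bits. The two bounds therefore match for all message lengths from this value up to $\max\{n,1/\varepsilon^*\}/m$.

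**Corollary 12.** *Let $d,m,\delta,\varepsilon^*$ be as in Theorem 11, let $b\ge1$, and let $n\ge b\,(32md^2)^{d^2}$. Every one-round protocol with $b$-bit messages for halfspaces in $\mathbb R^{3d}$ has, for some target and distribution, error $\Omega(\varepsilon^*)$ with probability greater than $\delta$. This holds even if all points have integer coordinates of $O(\log n)$ bits.*

*Proof.* Use $\ell=\log_{20}(1/\delta)$ and the notation of Theorem 10. Put $s:=32md^2$ and $\kappa:=s^{j^2}$, which determines $N$. Let $\mathcal F$ consist of the polynomials of degree less than $j$ with all $j$ coefficients in $[16N]$. They map $[s]$ into $[q]$ for $q:=16Ns^j$, and $q^j/|\mathcal F|=\kappa$ as required. Since $\kappa mb\le n$ and $k\ge d/(2\Lambda)$, Theorem 10 gives error $\Omega(\varepsilon^*)$.

On $[s]\times[q]$, a punctured graph is the solution set of

$$s^{2k}\,(y-f(x))^2<\prod_{u=1}^k(x-z_u)^2 .$$

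This is an affine inequality in the monomials $y^2$, $yx^i$ for $0\le i\le d-2$, and $x^i$ for $1\le i\le2d-2$. There are fewer than $3d$ of them, and their values have $O(\log n)$ bits. □

By Theorem 8, halfspaces in $\mathbb R^{3d}$ do gain a factor of order $m^{1/(3d+1)}$. For large $n$, their optimal exponent is thus determined up to a constant factor.

### 4.4. A second round

**Theorem 13.** *Let $n\ge8$. Suppose that every machine may read all first messages and then send a second one. Then every class of VC-dimension at most $d$ can be learned with expected error $O(d/(mn))$. Each machine sends three concepts and $O(d\log n+\log m)$ examples in total.*

*Proof.* Each machine forms eight blocks $S,T_1,T_2,S_1,S_2,U_1,U_2,U_3$ of size $n_0:=\lfloor n/8\rfloor$.

In the first round, machine $i$ sends $h_i:=L(S)$ and its mistakes in $T_1$ and $T_2$. Let $B_j$ collect the mistakes from all blocks $T_j$. Let $g$ be the majority of the $h_i$, and let $E$ be the set on which $g$ errs.

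In the second round, machine $i$ sends $h_{i,j}:=L(S_j\cup B_j)$ for $j=1,2$. It also sends every example in $U_1,U_2,U_3$ on which one of its three concepts errs.

Let $R$ be the set where at least $m/2$ of the $2m$ concepts $h_{i,j}$ differ from $g$. Outside $R$, the center follows $g$. On $R$, it takes the majority of three concepts fitted to the reports from the blocks $U_1$, $U_2$ and $U_3$, respectively.

Condition on all concepts sent. At every point of $R$, whether in $E$ or not, at least $m/4$ machines have a concept that errs. Each of the three reported samples thus has rate at least $mn_0/4$ on $R$. By Lemma 3, the expected error on $R$ is $O(d/(mn))$.

At a point of $E\setminus R$, more than $m/2$ of the $h_{i,j}$ err for each $j$. So both $h_{i,1}$ and $h_{i',2}$ err for at least a quarter of the pairs $(i,i')$. Given $h_1,\dots,h_m$, these two concepts are i.i.d., and each is consistent with a partial sample of rate at least $mn_0/2$ on $E$. Lemma 3 gives $\mathbb E D(E\setminus R)=O(d/(mn))$.

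Each concept sent is consistent with one of its machine's blocks $S,S_1,S_2$. The lists of mistakes can therefore be cut off as in Theorem 8. □

## 5. Conclusions and final remarks

With one round of short messages, $m$ machines reduce the error by a factor of order $m$ for intersection-closed classes, and by a factor of order $m^{1/d}$ for the hardest classes. These two extremes are close to each other. The graphs in Example 7, together with their subsets of size less than $j$, form an intersection-closed class. At constant confidence and for $m\ge d^d$, our lower bound needs only one puncture per graph.

The protocol of Theorem 8 accesses the class only by evaluating concepts and solving consistency problems. If messages must consist of examples and a few bits, the local concepts can be encoded by Chernikov's proper compression scheme of size $2^{O(d)}$ [18].

Theorem 11 concerns the worst class of each VC-dimension. It remains open which combinatorial property determines the exponent of an individual class, and in particular which classes attain the centralized bound in one round. The exact exponent for halfspaces is also open.
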